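# On the Adversarial Regret of Online Frank-Wolfe Algorithms With and Without Away Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lafond, Wai and Moulines showed that the online Frank-Wolfe algorithm (O-FW) and its away-step variant (O-AW) converge quickly with non-adaptive step sizes when the losses are i.i.d. This paper asks what the away step is worth when an adversary chooses the losses. For smooth strongly convex losses, three different rates appear on every polytope of dimension at least two. With the best non-increasing step sizes, the regret of O-FW after $T$ rounds is $\Theta(T^{1/2})$. The best deterministic learner that only moves toward vertices has regret $\Theta(T^{1/3})$. With a suitable non-adaptive step size, O-AW has regret $O(\log T)$. On polytopes, this improves the known regret of online Frank-Wolfe from $T^{2/3}$ to $T^{1/2}$. For Lipschitz convex losses we obtain $T^{2/3}$ in place of $T^{3/4}$. The main tool is an explicit error bound for Frank-Wolfe with inexact gradients that holds uniformly over all objectives with given smoothness and strong convexity constants.

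## 1 Introduction

The Frank-Wolfe (FW) algorithm [FW56] handles a constraint by solving one linear optimization per iteration and moving toward the solution. Its online versions are attractive when projections are expensive and each round must be cheap.

Lafond, Wai and Moulines [LWM15] studied two such versions. The first, O-FW, goes back to [HK12]. The second, O-AW, may also move *away* from a vertex used earlier. Both follow the gradient of the average past loss, with step sizes fixed in advance. For strongly convex stochastic costs, [LWM15] proves polylogarithmic cumulative regret, for O-FW when the optimum is interior and for O-AW on polytopes. Their benchmark is the logarithmic regret of a more elaborate method of Garber and Hazan [GH16], which holds against an adversary. This leaves two questions. Do the simple algorithms withstand an adversary? And if away steps help, could better step sizes or a better choice of vertices replace them?

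We answer both questions on every polytope. With the step size $2/(t+1)$ of [LWM15], O-FW can be forced into linear regret. With $t^{-1/2}$ its regret is $O(\sqrt T)$, and no non-increasing schedule does better. Complete freedom in choosing vertices and step sizes lowers the regret to $T^{1/3}$, but no further. O-AW reaches $\log T$, which is the optimal order for strongly convex losses [ABRT08]. Table 1 compares these rates with earlier ones.

| | Algorithm | Loss | Set | Regret |
|---|---|---|---|---|
| [HK12] | regularized online FW | convex | convex | $O(T^{3/4})$ |
| [GK21, WZ21] | online FW | strongly convex | convex | $O(T^{2/3})$ |
| [GH16] | local linear oracle | strongly convex | polytope | $O(\log T)$ |
| This work | regularized O-FW | convex | polytope | $O(T^{2/3})$ |
| This work | O-FW, best schedule | strongly convex | polytope | $\Theta(T^{1/2})$ |
| This work | best forward learner | smooth, strongly convex | polytope | $\Theta(T^{1/3})$ |
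| This work | O-AW | smooth, strongly convex | polytope | $O(\log T)$ |

*Table 1: Cumulative adversarial regret. Constants in the polytope rows depend on the polytope. Forward learners are defined in Section 2.*

**Related Works.** Wan and Zhang [WZ21] obtained the exponents $2/3$ and $1/2$ for online FW with line search on strongly convex sets, a class that contains no polytope of dimension two or more. Recent lower bounds of order $T^{3/4}$ for linear-oracle learners [Sin26, WGKT26] use a dimension that grows with $T$. Ours hold on each fixed polytope, even when the learner knows it.

For one fixed objective, fast rates of FW with non-adaptive steps on polytopes were proved under strict complementarity in [Bac21, WKP23]. The closest work is by Harks [Har26b], who proves an $O(1/t)$ distance bound without that condition, for monotone operators and with vanishing oracle errors. Its constants depend on the operator, so it does not control an objective that changes in every round. The lower bound of [Har26b] rests on two effects, oscillation and slow approach to a face. We turn the same two effects into regret.

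Our Lyapunov function is related to the invariant sets used for perceptron cycling and greedy vector balancing [BL70, AH05, CDE+26, Har26a], and for error diffusion with a moving target [AKM+04]. Those works treat linear scores. The idea of grading the faces geometrically by dimension appears in [Har26a]. Here the grading is added to the convex conjugate of a general loss, which gives the uniformity we need.

**Notation.** Norms are Euclidean. The polytope $\mathcal C\subset\mathbb R^n$ has diameter $D$ and nonempty interior; otherwise we work in its affine hull. Its facets are indexed by $i\in I$. Facet $i$ has inner unit normal $\nu_i$, and $\ell_i(\theta)$ is the distance from $\theta\in\mathcal C$ to its hyperplane. The vertex-facet distance [BS17] is
$$w=\min\{\ell_i(a): a\text{ a vertex},\ \ell_i(a)>0\}.$$
For step sizes $\gamma_t$ we write $\pi_{s,t}=\prod_{j=s+1}^t(1-\gamma_j)$.

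## 2 Problem Setup and Algorithms

In round $t$ the learner plays $\theta_t\in\mathcal C$, and the adversary then reveals a loss $f_t$. The regret, which we do not divide by $T$, is
$$R_T=\sum_{t=1}^Tf_t(\theta_t)-\min_{\theta\in\mathcal C}\sum_{t=1}^Tf_t(\theta).$$
Learners are deterministic, so it makes no difference whether the adversary adapts or fixes the losses in advance. Let $F_t=t^{-1}\sum_{s\le t}f_s$ be the aggregated loss, with minimizer $\theta_t^\star$ over $\mathcal C$. Linear optimizations return a vertex, with ties broken arbitrarily. We always take $\gamma_1=1$.

**Online Frank-Wolfe (O-FW).** Given step sizes $\gamma_t\in[0,1]$, the update is
$$a_t\in\arg\min_{a\in\mathcal C}\langle\nabla F_t(\theta_t),a\rangle,\qquad \theta_{t+1}=(1-\gamma_t)\theta_t+\gamma_ta_t. \tag{1}$$

**Forward learners.** A forward learner uses the second equation of (1), but chooses the vertex $a_t$ and the step $\gamma_t\in[0,1]$ by any rule based on $f_1,\dots,f_t$. This covers line search, regularization and momentum in the gradient.

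**Online away-step Frank-Wolfe (O-AW).** This algorithm [LWM15] stores $\theta_t$ as a convex combination, with positive weights, of a set $\mathcal A_t$ of vertices. It also keeps a counter $n_t$, with $n_0=0$. Let $a_t^{\sf FW}$ minimize $\langle\nabla F_t(\theta_t),\cdot\rangle$ over $\mathcal C$. Let $a_t^{\sf AW}$, of weight $\alpha$, maximize it over $\mathcal A_t$. The direction $d_t$ is whichever of $a_t^{\sf FW}-\theta_t$ and $\theta_t-a_t^{\sf AW}$ has the smaller inner product with $\nabla F_t(\theta_t)$. The first is taken in a tie and in round 1. Then $\theta_{t+1}=\theta_t+\hat\gamma_td_t$, where:

- If the away direction is chosen and $\alpha/(1-\alpha)<\gamma_{n_{t-1}}$, the round is a *drop step*. Then $\hat\gamma_t=\alpha/(1-\alpha)$, $n_t=n_{t-1}$, and $a_t^{\sf AW}$ leaves the active set.
- Otherwise $n_t=n_{t-1}+1$ and $\hat\gamma_t=\gamma_{n_t}$.

## 3 Main Results

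Unless stated otherwise, the losses satisfy the following assumption.

**H1.** Each $f_t$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^n$, and $\|\nabla f_t\|\le G$ on $\mathcal C$.

We set $\kappa=L/\mu$ and
$$\Lambda=(1+\sqrt\kappa\,D/w)^n-1,\qquad \Lambda_1=(1+D/w)^n-1 .$$
Both are at least 1. Section 5 discusses their dependence on $n$.

### 3.1 Without Away Steps

**Regret Analysis.** The first bound requires no tuning.

**Theorem 1.** *Assume H1. O-FW with $\gamma_t=t^{-1/2}$ satisfies, for all $T\ge1$,*
$$R_T\le 2G\Big(D+\frac{\Lambda(2G+LD)}{\sqrt{\mu L}}\Big)\sqrt T .$$

*Proof.* Fix $t$. We view the first $t$ rounds as FW applied to the single function $F_t$, with gradient errors
$$\varepsilon_s=\|\nabla F_s(\theta_s)-\nabla F_t(\theta_s)\|\le 2G(t-s)/t.$$
For $\gamma_j=j^{-\alpha}$ with $0<\alpha\le1/2$, we have both $\pi_{s,t}\le e^{-(t-s)\gamma_t}$ and $\pi_{s,t}\le s/t$. Hence
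$$(t-s)\sqrt{\pi_{s,t}}\le1/\gamma_t,\qquad \gamma_s\sqrt{\pi_{s,t}}\le\gamma_t. \tag{2}$$
Theorem 5 below gives $\|\theta_{t+1}-\theta_t^\star\|\le\Lambda(2G+LD)/\sqrt{\mu Lt}$. Also $\|\theta_t-\theta_{t+1}\|\le D/\sqrt t$. The be-the-leader inequality $\sum_tf_t(\theta^\star_t)\le\min_{\mathcal C}\sum_tf_t$ [KV05] implies
$$R_T\le G\sum_{t=1}^T\|\theta_t-\theta_t^\star\|. \tag{3}$$
Summing over $t$ finishes the proof. ∎

The usual quadratic surrogates remove the smoothness assumption.

**Corollary 2.** *Let each $f_t$ be convex on $\mathcal C$, with a subgradient $g_t$ at $\theta_t$ satisfying $\|g_t\|\le G$.*

*(a) Suppose each $f_t$ is $\mu$-strongly convex. Run O-FW with $\gamma_t=t^{-1/2}$ on the losses $\langle g_t,\theta\rangle+\frac\mu2\|\theta-\theta_t\|^2$. Then $R_T\le8\Lambda_1(G+\mu D)^2\sqrt T/\mu$.*

*(b) In general, run (1) with $\gamma_t=t^{-1/3}$ and with $F_t$ replaced by $Q_t(\theta)=\frac12\|\theta-\theta_1\|^2+\eta\sum_{s\le t}\langle g_s,\theta\rangle$, where $\eta=D/(GT^{2/3})$. Then $R_T\le5\Lambda_1GDT^{2/3}$.*

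*Proof.* (a) The surrogates satisfy H1 with $L=\mu$ and gradient bound $G+\mu D$. Their regret is at least the true regret, so Theorem 1 applies.

(b) Apply Theorem 5 to $Q_t$, with $\varepsilon_s\le\eta G(t-s)$. By (2), $\theta_t$ lies within $(1+2\Lambda_1)Dt^{-1/3}$ of the minimizer of $Q_t$ over $\mathcal C$. By be-the-leader, these minimizers have regret at most $D^2/(2\eta)$ for the losses $\langle g_t,\cdot\rangle$. Thus $R_T\le(\frac12+\frac32(1+2\Lambda_1))GDT^{2/3}$. ∎

The exponent in Theorem 1 is exact on every polytope. Our lower bounds use only losses $\frac12\|\theta-z_t\|^2$, for which $\mu=L=1$.

**Theorem 3.** *There are $G,c,T_0>0$, depending only on $\mathcal C$, with the following property. Let $T\ge T_0$ be a multiple of 8, let $1=\gamma_1\ge\gamma_2\ge\dots>0$, and put $\gamma=\gamma_{T/4}$. Then there are losses satisfying H1 for which O-FW has*
$$R_T\ge c\max\{T\gamma,\ \min\{T,1/\gamma\}\}\ge c\sqrt T .$$

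The schedule may depend on $T$. For $\gamma_t=2/(t+1)$ the lower bound is linear in $T$. The next theorem determines how much can be gained by abandoning non-adaptive steps and the FW choice of vertex.

**Theorem 4.** *Let $n\ge2$.*

*(a) There are $c,T_0>0$, depending only on $\mathcal C$, such that for every $T\ge T_0$ and every forward learner, some losses satisfying H1 with $G=D+2$ force $R_T\ge cT^{1/3}$.*

*(b) For all $\mu,L,G$ there is a forward learner with $R_T=O(T^{1/3})$, uniformly over losses satisfying H1.*

The learner in (b) uses the list of facets and solves a convex program in each round. It shows that (a) is sharp, but it is not projection-free.

**Anytime Analysis.** Theorems 1 and 3 both rely on the following deterministic bound.

**Theorem 5.** *Let $f$ be $\mu$-strongly convex and $L$-smooth on $\mathbb R^n$, with minimizer $\theta^\star$ over $\mathcal C$. Run (1) with any $\gamma_t\in[0,1]$, $\gamma_1=1$, and with $\nabla F_t(\theta_t)$ replaced by vectors $\hat g_t$ such that $\|\hat g_t-\nabla f(\theta_t)\|\le\varepsilon_t$. Then for all $t\ge1$,*
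$$\frac\mu2\|\theta_{t+1}-\theta^\star\|^2\le f(\theta_{t+1})-f(\theta^\star)\le\frac{\Lambda^2}{2L}\max_{1\le s\le t}\,(\varepsilon_s+LD\gamma_s)^2\,\pi_{s,t}.$$

There is no condition on the position of $\theta^\star$ and no burn-in period.

**Remark 1.** In the stochastic setting, [LWM15] bounds the error of the aggregated gradient by $O(\log t/\sqrt t)$ with high probability. Theorem 5 with $\gamma_t=t^{-1/2}$ then gives an optimality gap of $O(\log^2t/t)$. So on polytopes, the schedule of Theorem 1 also retains the stochastic rate of [LWM15].

### 3.2 With Away Steps

Let $\delta\in(0,D]$ be the pyramidal width of $\mathcal C$ [LJ15]. Let $N$ be an upper bound on $|\mathcal A_t|$, such as the number of vertices.

**Theorem 6.** *Assume H1. Run O-AW with $\gamma_j=K/(K+j-1)$ for an integer $K\ge96G/(\mu\delta)$. Then for all $T\ge1$,*
$$R_T\le 2GB(1+\log T),\qquad B=\frac{4K\kappa D^2}{\delta}+\frac{2G}{\mu}(K+3N+1).$$

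This matches the order of [GH16] with a single FW or away step per round. The proof still holds if the active set is pruned by Carathéodory's theorem after each round, which gives $N=n+1$.

**Remark 2.** The constant $K$ must grow with $G$. Step 2 of Appendix B uses only that the learner moves by $O(1/T)$ in each of the last $T/8$ rounds. It therefore forces linear regret on O-AW for any fixed $K$, including $K=2$, once $G$ is large enough.

## 4 Sketch of the Proof of Theorem 5

The standard analysis pays for a gradient error $\varepsilon$ with a term of order $\varepsilon$ in the objective. To pay only $\varepsilon^2$, we construct a convex function $\Phi$, within $O(\varepsilon^2)$ of $f$, for which the inexact FW step is an exact one.

Write $f(x)=\max_g\{\langle g,x\rangle-f^*(g)\}$, where the maximum is attained at $g=\nabla f(x)$. We obtain $\Phi$ by adding a reward of order $\varepsilon^2$ that increases with the dimension of the face of $\mathcal C$ on which $\langle g,\cdot\rangle$ is minimal. The new maximizer $g$ is a subgradient of $\Phi$ and stays close to $\nabla f(x)$.

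Suppose the selected vertex were nearly, but not exactly, optimal for $g$. A small change of $g$ would then enlarge the optimal face and earn more reward than it costs. So the vertex is exactly optimal for a subgradient of $\Phi$.

We apply this at the new iterate $\theta_{t+1}$, treating the displacement as an extra gradient error $LD\gamma_t$. Convexity then gives a contraction with no second-order term. Appendix A gives the full proof.

## 5 Examples

### 5.1 Example: Simplex, cube and $\ell_1$ ball

The constant $\Lambda_1$ is exponential in $n$. For the surrogates of Corollary 2, it can be replaced by a polynomial on three standard polytopes.

**Proposition 7.** *If the Hessian of $f$ is $\mu$ times the identity, Theorem 5 holds with $\Lambda$ replaced by $\sqrt{2n}$ on the regular simplex, by $n$ on the cube, and by $3n^{3/2}$ on the $\ell_1$ ball. The same values may replace $\Lambda_1$ in Corollary 2.*

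### 5.2 Example: Dimension growing with the horizon

Some dependence on the polytope is necessary in Theorem 1. Take $\mathcal C=\Delta\times[0,1]$, where $\Delta$ is the probability simplex with $2T$ vertices and center $p$. Let $T$ and the steps be as in Theorem 3. For losses $\frac12\|\theta-z_t\|^2$, O-FW runs independently on the two factors.

On $\Delta$ we use the sparsity argument of [Jag13]. The iterates $x_t$ satisfy $\|x_{t+1}\|^2\ge(1-\gamma_t)^2\|x_t\|^2+\gamma_t^2$, so $\|x_{t+1}\|^2\ge\gamma_t/2$ by induction. For $t\le T$, the vector $x_{t+1}$ has at most $T$ nonzero entries, so also $\|x_{t+1}\|^2\ge1/T$. Hence
$$\|x_{t+1}-p\|^2=\|x_{t+1}\|^2-\frac1{2T}\ge\frac{\gamma_t}4.$$
The adversary of Step 1 in Appendix B therefore earns at least $T\sqrt\gamma/8$ on $\Delta$. Theorem 3 gives $c\min\{T,1/\gamma\}$ on $[0,1]$. The sum is $\Omega(T^{2/3})$, while $G,D,\mu,L$ are absolute constants.

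## Appendix A: Proof of Theorem 5

**Lemma 8.** *Let $f$ be as in Theorem 5. There is a jointly convex function $\Phi:\mathbb R^n\times[0,\infty)\to\mathbb R$, non-increasing in its second argument, such that:*

*(i) $f(x)-\Lambda^2q/(2L)\le\Phi(x,q)\le f(x)$.*

*(ii) If the vertex $a$ minimizes $\langle\hat g,\cdot\rangle$ over $\mathcal C$ and $\|\hat g-\nabla f(x)\|^2\le q$, then $\Phi(x+\gamma(b-a),q)\ge\Phi(x,q)$ for all $b\in\mathcal C$ and $\gamma\ge0$.*

*Proof.* Let $\mathcal F(g)=\arg\min_{\mathcal C}\langle g,\cdot\rangle$ and $k(g)=\dim\mathcal F(g)$. Put $\chi=\sqrt\kappa D/w$ and $\rho_k=(1+\chi)^k-1$. Then $\rho_n=\Lambda$ and $\rho_{k+1}-\rho_k=\chi(1+\rho_k)$. With $f^*$ the convex conjugate, define
$$\Phi(x,q)=\sup_{g\in\mathbb R^n}\Big\{\langle g,x\rangle-f^*(g)-\frac{(\Lambda^2-\rho_{k(g)}^2)\,q}{2L}\Big\}.$$
This is a supremum of affine functions that are non-increasing in $q$. Property (i) follows from $0\le\rho_k\le\Lambda$.

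For (ii), let $v=\nabla f(x)$ and $\psi(g)=2L\,(f(x)+f^*(g)-\langle g,x\rangle)$. The function $\psi$ attains its minimum $0$ at $v$. Since $f^*$ is $(1/L)$-strongly convex and $(1/\mu)$-smooth, $\psi$ is $2$-strongly convex and $2\kappa$-smooth. In particular $\|\nabla\psi\|^2\le4\kappa\psi$, and therefore
$$\psi(g)\ge\|g-v\|^2,\qquad \psi(g')\le\big(\sqrt{\psi(g)}+\sqrt\kappa\,\|g'-g\|\big)^2. \tag{4}$$

The supremum is attained exactly at the minimizers of $\psi(g)-\rho_{k(g)}^2q$. These exist because $\psi$ is coercive and each set $\{g:k(g)\ge k\}$ is closed. Choose a minimizer $g$ for which $k=k(g)$ is largest. Comparing with $v$ gives $\psi(g)\le\rho_k^2q$, so $\|g-\hat g\|\le(1+\rho_k)\sqrt q$.

We claim that $a\in\mathcal F(g)$. Suppose not, so that $k<n$. For $u\in\mathcal F(g)$,
$$\langle g,a-u\rangle\le\langle g-\hat g,a-u\rangle\le D(1+\rho_k)\sqrt q. \tag{5}$$
By linear programming duality, $g=\sum_i\lambda_i\nu_i$ with $\lambda_i\ge0$, where the sum runs over the facets containing $\mathcal F(g)$. Then $\langle g,a-u\rangle=\sum_i\lambda_i\ell_i(a)$. Let $g'$ be obtained by deleting the terms with $\ell_i(a)>0$. Each deleted term has $\ell_i(a)\ge w$, so
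$$\|g'-g\|\le\langle g,a-u\rangle/w. \tag{6}$$
The remaining facets contain both $\mathcal F(g)$ and $a$. Hence so does the face $\mathcal F(g')$, and $k(g')\ge k+1$.

By (5) and (6), $\sqrt\kappa\,\|g'-g\|\le(\rho_{k+1}-\rho_k)\sqrt q$. Combining this with (4) and $\psi(g)\le\rho_k^2q$ gives
$$\psi(g')-\psi(g)\le(\rho_{k+1}^2-\rho_k^2)\,q .$$
So $g'$ is also a minimizer, which contradicts the choice of $g$. This proves the claim.

Using the same $g$ in the supremum at the shifted point, we get
$$\Phi(x+\gamma(b-a),q)\ge\Phi(x,q)+\gamma\langle g,b-a\rangle\ge\Phi(x,q).\qquad∎$$

We state the consequence in a form that also serves Theorem 4(b).

**Lemma 9.** *Let $f$ and $\gamma_t$ be as in Theorem 5. Let $x^\circ\in\mathbb R^n$ and $b_t\in\mathcal C$, and let the vertex $a_t$ minimize $\langle\hat g_t,\cdot\rangle$ over $\mathcal C$. If $x_{t+1}=(1-\gamma_t)x_t+\gamma_t(x^\circ+a_t-b_t)$, then*
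$$f(x_{t+1})\le f(x^\circ)+\frac{\Lambda^2q_t}{2L},\qquad q_t=\max_{1\le s\le t}\|\hat g_s-\nabla f(x_{s+1})\|^2\pi_{s,t}.$$

*Proof.* Set $q_0=0$ and note that $q_t\ge(1-\gamma_t)q_{t-1}$. Apply Lemma 8(ii) at $x_{t+1}$, and then use monotonicity and joint convexity:
$$\Phi(x_{t+1},q_t)\le\Phi\big((1-\gamma_t)x_t+\gamma_tx^\circ,\ q_t\big)\le(1-\gamma_t)\Phi(x_t,q_{t-1})+\gamma_t\Phi(x^\circ,0).$$
Since $\gamma_1=1$ and $\Phi(x^\circ,0)=f(x^\circ)$, induction gives $\Phi(x_{t+1},q_t)\le f(x^\circ)$. Now use Lemma 8(i). ∎

Theorem 5 is the case $x_t=\theta_t$ and $b_t=x^\circ=\theta^\star$, because $\|\hat g_s-\nabla f(\theta_{s+1})\|\le\varepsilon_s+LD\gamma_s$. Its first inequality follows from strong convexity. ∎

### A.1 Proof of Proposition 7

We repeat the proof of Lemma 8 with smaller numbers $\rho_k$. Now $\psi(g)=\|g-v\|^2$ and $\chi=D/w$. Let $S$ be the direction space of $\mathcal F(g)$. The vectors whose optimal face equals $\mathcal F(g)$ form an open subset of $S^\perp$, and $g$ minimizes $\psi$ over this subset. Hence $g-v\in S$. Since $g'\in S^\perp$, we have $\psi(g')=\psi(g)+\|g'-g\|^2$.

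Suppose some $u\in\mathcal F(g)$ satisfies $a-u\perp S$. Then $\langle g,a-u\rangle=\langle v,a-u\rangle\le D\sqrt q$, and (6) gives $\psi(g')-\psi(g)\le\chi^2q$. So $\rho_k=\chi\sqrt k$ suffices for the contradiction.

On the regular simplex, $u$ is the centroid of the face, and $\chi\le\sqrt2$. On the cube, $u$ is the coordinate projection of $a$ onto the face, and $\chi=\sqrt n$.

On the $\ell_1$ ball, $\chi=\sqrt n$, and the centroid works unless $-a\in\mathcal F(g)$. In that case $\mathcal F(g')$ contains $\pm a$, so $k(g')=n$. We keep $\rho_k=\chi\sqrt k$ for $k<n$ and set $\rho_n=\rho_{n-1}+\chi(1+\rho_{n-1})\le3n^{3/2}$. The original estimates (4)–(6) then cover this case. ∎

## Appendix B: Proof of Theorem 3

Let $f_t=\frac12\|\cdot-z_t\|^2$, and let $\bar z_t$ be the mean of $z_1,\dots,z_t$. The adversary can prescribe any path $(\bar z_t)$ by setting $z_t=\bar z_{t-1}+t(\bar z_t-\bar z_{t-1})$, with $\bar z_0=\bar z_1$.

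In round $t$, the unconstrained minimum of the cumulative loss grows by $\frac12(1-\frac1t)\|z_t-\bar z_{t-1}\|^2$. The learner pays at least $\frac12\|z_t-\bar z_{t-1}\|^2+\langle z_t-\bar z_{t-1},\bar z_{t-1}-\theta_t\rangle$. So whenever $\bar z_T\in\mathcal C$,
$$R_T\ge\sum_{t=1}^Tt\,\langle\bar z_t-\bar z_{t-1},\ \bar z_{t-1}-\theta_t\rangle. \tag{7}$$

Fix a facet with inner unit normal $\nu$, a point $p$ in its relative interior, and $h_0>0$ with $p+h_0\nu\in\mathcal C$. The height $y_t=\langle\nu,\theta_t-p\rangle\ge0$ of any forward learner satisfies
$$y_{t+1}\ge(1-\gamma_t)y_t. \tag{8}$$
Put $A=40\Lambda_1$. Choose $M\ge\max\{24A,1/h_0\}$ such that $xe^{-x/8}\le1/(AD)$ for all $x\ge M$. All losses below satisfy H1 with $G=D+\max\{20,2MD\}$.

**Step 1: large steps.** Fix a ball in $\mathcal C$ with center $p'$ and radius $\varrho>0$. Let $z_t=p'-e_t$, where $e_t$ is a unit vector along $\theta_t-p'$. Comparing with $p'$ gives $R_T\ge\sum_t\|\theta_t-p'\|$. Moreover,
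$$\varrho\gamma_t\le\gamma_t\|a_t-p'\|\le\|\theta_{t+1}-p'\|+\|\theta_t-p'\|.$$
Summing over $t\le T/4$ gives $R_T\ge\varrho T\gamma/8$.

If $\gamma^2>1/(ADT)$, then $1/\gamma<ADT\gamma$ and the theorem follows. Assume from now on that $\gamma^2\le1/(ADT)$, and that $T_0$ is large enough to give $\gamma\le1/100$. It remains to force regret of order $\min\{T,1/\gamma\}$.

**Step 2: very small steps.** Suppose $\gamma_s\le M/T$ for $s=7T/8$. Keep $\bar z_t=p'$ for $t\le s$, and choose a unit vector $e$ with $\langle e,\theta_{s+1}-p'\rangle\le0$. Set
$$\bar z_{s+k}=p'+\frac{2MDk}{T}\,e\qquad\text{for }1\le k\le k_0=\Big\lfloor\frac{\varrho T}{2MD}\Big\rfloor\le\frac T8,$$
and keep $\bar z_t$ constant afterwards.

The learner satisfies $\langle e,\theta_{s+k}-p'\rangle\le(k-1)MD/T$. So round $s+k$ contributes at least $(k-1)M^2D^2/T$ to (7). The total is at least $\varrho^2T/16$ for large $T$.

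**Step 3: intermediate steps.** Suppose $\gamma_{7T/8}>M/T$. The *mass* of a set of rounds is the sum of their step sizes.

Sort the rounds in $(T/2,3T/4]$ into classes $j\ge0$ according to $2^{-j-1}\gamma<\gamma_t\le2^{-j}\gamma$. Some class $j$ contains at least $2^{-j}T/8$ rounds. Let $s$ be its first round. Counting this class and the rounds in $(3T/4,7T/8]$, the rounds $s,\dots,T$ have mass at least $4^{-j}\gamma T/16+M/8$.

Put $h=1/(T\gamma_s)\le h_0$ and $\bar z_t=p+m_t\nu$, with $m_t=0$ for $t<s$. From round $s$ on, repeat the following cycle.

1. *Rest:* keep $m_t=0$ until this phase has mass at least $A$.
2. *Rise:* set $m_t=\min\{h,\ m_{t-1}+h\gamma_t/A\}$ until $m_t=h$.
3. *Fall:* set $m_t=\max\{0,\ m_{t-1}-20h\gamma_t\}$ until $m_t=0$.

The cycles depend only on the step sizes. We run as many complete cycles as fit, and then keep $m_t=0$. A cycle has mass at most $3A$, and $M/8\ge3A$. So at least $4^{-j}\gamma T/(48A)$ cycles are completed. Throughout, $t|m_t-m_{t-1}|\le20$.

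*The learner follows the rise.* Let $t$ be the last round of a rest, or any round of a rise. Apply Theorem 5 to $F_t$. The gradient error in round $i\le t$ is $\varepsilon_i=|m_i-m_t|$. Let $x$ be the mass of rounds $i+1,\dots,t$, so that $\sqrt{\pi_{i,t}}\le e^{-x/2}$.

If $x<A$, then round $i$ lies in the current rest or rise, so $\varepsilon_i\le hx/A$. If $x\ge A$, the same bound holds because $\varepsilon_i\le h$. Thus $\varepsilon_i\sqrt{\pi_{i,t}}\le h/A$.

For $i\ge T/4$ we have $D\gamma_i\le D\gamma\le1/(AT\gamma)\le h/A$. For $i<T/4$ we have $x\ge T\gamma_s/4$, so $D\sqrt{\pi_{i,t}}\le De^{-T\gamma_s/8}\le h/A$ by the choice of $M$. Theorem 5 now gives
$$|y_{t+1}-m_t|\le2\Lambda_1h/A=h/20. \tag{9}$$
Each rise therefore contributes at least $-Th^2/20$ to (7).

*The learner lags during the fall.* By (9), a fall starts at height at least $0.95h$. In any round of the fall, its earlier rounds have mass below $1/20$. So (8) gives $y_t\ge0.9h$ throughout the fall.

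The decrements $\Delta_t=m_{t-1}-m_t$ sum to $h$ and are each at most $20h\gamma$. Hence
$$\sum\Delta_t(h-m_{t-1})=\tfrac12\Big(h^2-\sum\Delta_t^2\Big)\ge\tfrac12h^2(1-20\gamma).$$
Since $T/2\le t\le T$, the fall contributes
$$\sum t\Delta_t(y_t-m_{t-1})\ge\frac T2\sum\Delta_t(h-m_{t-1})-\frac{Th^2}{10}\ge\frac{Th^2}{10}.$$

Each cycle thus contributes at least $Th^2/20\ge4^j/(20T\gamma^2)$. Multiplying by the number of cycles gives $R_T\ge1/(960A\gamma)$. ∎

## Appendix C: Proof of Theorem 4

### C.1 Lower bound

Take $p,\nu,h_0$ as in Appendix B. Since $n\ge2$, we may choose $p$ so that every vertex is at distance at least some $c_0>0$ from the line $p+\mathbb R\nu$. Write $\theta_t=p+u_t+y_t\nu$ with $u_t\perp\nu$. The update implies
$$\|u_t\|+\|u_{t+1}\|\ge c_0\gamma_t. \tag{10}$$
Let $H=\lfloor(c_0/128)^{1/3}T^{2/3}\rfloor$ and $r=H/T$. Take $T$ large enough that $H\ge1$, $6r\le h_0$ and $8r+1/(2T)\le1/4$.

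The adversary plays $z_t=p-e_t+\sigma_t\nu$, where $e_t\perp\nu$ is a unit vector along $u_t$. To define $\sigma_t$, put
$$S_t=\sum_{s\le t}\sigma_s,\qquad \tau_t=r+\frac{S_{t-1}}{2T}.$$
Set $\sigma_t=1$ if $y_t\le\tau_t$, and $\sigma_t=-1$ otherwise. Once $S_t$ reaches $-2H$ or $6H$, all later $\sigma_t$ are zero.

By construction,
$$\sum_t\sigma_ty_t\le\sum_t\sigma_t\tau_t=rS_T+\frac{S_T^2-\sum_t\sigma_t^2}{4T}.$$
Comparing with the point $p+(S_T)_+\nu/T\in\mathcal C$, we get
$$R_T\ge\sum_{t=1}^T\|u_t\|+W(S_T),\qquad W(S)=\frac{(S_+)^2}{2T}-rS-\frac{S^2}{4T}.$$
Here $W(-2H)=r^2T$, $W(6H)=3r^2T$, and $W\ge-r^2T$ in between. If $S_t$ reaches an endpoint, then $R_T\ge r^2T$.

Otherwise $\tau_t\in(0,4r)$ for all $t\le T$. Let $\hat y_t=\min\{y_t,4r\}$. The threshold always moves away from $\hat y_t$:
$$|\tau_{t+1}-\hat y_t|=|\tau_t-\hat y_t|+\frac1{2T}.$$
The triangle inequality and telescoping give
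$$\sum_{t<T}|\hat y_{t+1}-\hat y_t|\ge\frac{T-1}{2T}-4r.$$
By (8), $\hat y_t$ decreases by at most $4r\gamma_t$ in round $t$. Its total increase exceeds its total decrease by at most $4r$. So the left side is at most $8r\sum_{t<T}\gamma_t+4r$.

It follows that $\sum_{t<T}\gamma_t\ge1/(32r)$. By (10), $\sum_t\|u_t\|\ge c_0/(64r)\ge2r^2T$. In both cases $R_T\ge r^2T=\Omega(T^{1/3})$. ∎

### C.2 Upper bound

We construct a sequence with low regret whose distances to the facets change slowly in relative terms. We then follow it with steps toward vertices.

**The reference sequence.** For $r>0$, let $\phi_r(x)=x\log(x/r)-x+r$ on $[0,r]$, and $\phi_r(x)=0$ for $x\ge r$. This function is convex and takes values in $[0,r]$. Its derivative is $\phi_r'(x)=\log\min\{x/r,1\}$. For $2^j\le t<2^{j+1}$, put $r=2^{-j/3}$ and
$$\Psi_t(\theta)=r^{-2}\sum_{i\in I}\phi_r(\ell_i(\theta))\in[0,\ |I|\,2^{j/3}].$$
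Let $p_t$ minimize $\sum_{s<t}f_s+\Psi_t$ over $\mathcal C$, with minimum value $U_t$. Let $p_t'$ minimize $\sum_{s\le t}f_s+\Psi_t$ over $\mathcal C$. Then $p_{t+1}=p_t'$ unless $t+1$ is a power of two.

Both points are interior, because $\phi'_r(0+)=-\infty$. Subtracting their optimality conditions gives
$$\sum_{s\le t}\big(\nabla f_s(p_t')-\nabla f_s(p_t)\big)+r^{-2}\sum_i\xi_i\nu_i=-\nabla f_t(p_t), \tag{11}$$
where $\xi_i=\phi_r'(\ell_i(p_t'))-\phi_r'(\ell_i(p_t))$. Every nonzero $\xi_i$ satisfies $\xi_i\langle\nu_i,p_t'-p_t\rangle>0$. Taking the inner product of (11) with $p_t'-p_t$ therefore gives $\|p_t'-p_t\|\le G/(\mu t)$.

By the definitions, $f_t(p_t')\le U_{t+1}-U_t+\max_{\mathcal C}(\Psi_t-\Psi_{t+1})$. The last term vanishes unless $t+1$ is a power of two. Summing over $t$, and using the bound on $\|p_t'-p_t\|$, we obtain
$$\sum_{t\le T}f_t(p_t)-\min_{\mathcal C}\sum_{t\le T}f_t\le\frac{G^2}\mu(1+\log T)+|I|\sum_{j:\,2^j\le T+1}2^{j/3}=O(T^{1/3}). \tag{12}$$

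**Relative changes are small.** Equation (11) and smoothness give $\|\sum_i\xi_i\nu_i\|\le(1+\kappa)Gr^2$. To bound each $\xi_i$, we use a sign argument familiar from scaled projections [Ste89].

The vectors $\operatorname{sign}(\xi_i)\nu_i$ with $\xi_i\ne0$ have positive inner product with $p_t'-p_t$, so their convex hull avoids the origin. There are finitely many such hulls, so all are at distance at least some $\sigma_0=\sigma_0(\mathcal C)>0$ from the origin. Hence $\sum_i|\xi_i|\le(1+\kappa)Gr^2/\sigma_0$.

Now $\log x=\phi_r'(x)+\log\max\{x,r\}$, and the last term is $(1/r)$-Lipschitz. Since $1/t\le r^3$,
$$|\log\ell_i(p_t')-\log\ell_i(p_t)|\le c_1r^2,\qquad c_1=\frac{(1+\kappa)G}{\sigma_0}+\frac G\mu. \tag{13}$$

**Following the reference sequence.** Write $t+1=2^j+k-1$ with $1\le k\le2^j$, and set
$$\gamma_t=\min\Big\{1,\ \frac2{k+1}+c_12^{-2j/3}\Big\},\qquad b_t=\frac{p_{t+1}-(1-\gamma_t)p_t}{\gamma_t}.$$
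Then $b_t\in\mathcal C$. This is clear if $\gamma_t=1$. Otherwise $k\ge2$, so $p_{t+1}=p'_t$, and (13) gives $\ell_i(p_{t+1})\ge(1-\gamma_t)\ell_i(p_t)$ for every $i$.

We also have $(1-\gamma_t)\gamma_{t-1}^2\le\gamma_t^2$ for $t\ge2$. Indeed, if $\gamma_t<1$, then
$$\Big(\frac{\gamma_t}{\gamma_{t-1}}\Big)^2\ge\Big(\frac k{k+1}\Big)^2\ge1-\frac2{k+1}\ge1-\gamma_t.$$

The learner uses the step $\gamma_t$ and a vertex $a_t$ minimizing $\langle\theta_t-p_t,\cdot\rangle$. This is a weighted form of error diffusion; compare [AKM+04]. The error $x_t=\theta_t-p_t$ satisfies $x_{t+1}=(1-\gamma_t)x_t+\gamma_t(a_t-b_t)$.

Apply Lemma 9 with $f=\frac12\|\cdot\|^2$, $x^\circ=0$ and $\hat g_t=(1-\gamma_t)x_t$. Then $q_t\le D^2\gamma_t^2$, so $\|x_{t+1}\|\le\Lambda_1D\gamma_t$. The learner's regret therefore exceeds (12) by at most
$$GD+G\Lambda_1D\sum_{t<T}\gamma_t=O(\log^2T+T^{1/3})=O(T^{1/3}).\qquad∎$$

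## Appendix D: Proof of Theorem 6

We use the geometric strong convexity inequality of [LJ15], which is also the basis of the analysis in [LWM15]. It applies to a $\mu$-strongly convex function at any convex combination of active vertices. In our notation it states that, for $t\ge2$,
$$\langle\nabla F_t(\theta_t),\ a_t^{\sf AW}-a_t^{\sf FW}\rangle^2\ge2\mu\delta^2\big(F_t(\theta_t)-F_t(\theta_t^\star)\big). \tag{14}$$

Define $r_t,r_t'\ge0$ by
$$\tfrac\mu2r_t^2=F_t(\theta_t)-F_t(\theta_t^\star),\qquad \tfrac\mu2r_t'^2=F_t(\theta_{t+1})-F_t(\theta_t^\star).$$
Put $\beta=2G/\mu$ and $M=2\kappa D^2/\delta$, so that $B=2KM+\beta(K+3N+1)$. Strong convexity gives $\|\theta_t-\theta_t^\star\|\le r_t$. Hence $\frac\mu2r_t^2\le Gr_t$, that is, $r_t\le\beta$.

**Effect of a new loss.** From $F_{t+1}=(tF_t+f_{t+1})/(t+1)$ we get $r_{t+1}^2\le r_t'^2+\beta r_{t+1}/(t+1)$. Therefore
$$r_{t+1}\le r_t'+\beta/t. \tag{15}$$

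**Effect of a step.** The chosen direction is at least as good as the average of the two candidates. So (14) gives $\langle\nabla F_t(\theta_t),d_t\rangle\le-\mu\delta r_t/2$. By smoothness,
$$r_t'^2\le r_t^2-\hat\gamma_t\delta r_t+\hat\gamma_t^2\kappa D^2 .$$
If $r_t\ge M\hat\gamma_t$, the right side is at most $(r_t-\hat\gamma_t\delta/4)^2$. On the interval $[0,M\hat\gamma_t]$, the right side is convex in $r_t$ and is at most $(M\hat\gamma_t)^2$ at both endpoints. Thus
$$r_t'\le\max\{r_t-\hat\gamma_t\delta/4,\ M\hat\gamma_t\}. \tag{16}$$

**Paying for drop steps.** Each drop removes a vertex added in an earlier non-drop step, so $n_t\ge t/2$. Consequently $\hat\gamma_t\le\gamma_{n_t}\le2K/t$. In a non-drop step with $t\ge K$, we also have $\hat\gamma_t\ge K/(2t)$, so $\hat\gamma_t\delta/4\ge6\beta/t$.

A drop step may make almost no progress while the minimizer keeps moving. We charge this to the active set through the potential
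$$V_t=r_t+3\beta|\mathcal A_t|/t .$$
A drop step lowers $|\mathcal A_t|$ by one, and any other step raises it by at most one. In both cases, (15) and (16) give, for $t\ge\max\{K,2\}$,
$$V_{t+1}\le\max\{V_t-2\beta/t,\ B/t\}. \tag{17}$$

We show by induction that $V_t\le2B/t$. For $t\le B/\beta$, this follows from $r_t\le\beta$ and $3\beta N\le B$. If $t+1>B/\beta$, then $t\ge\max\{K,2\}$, and (17) gives
$$V_{t+1}\le\max\Big\{\frac{2(B-\beta)}t,\ \frac Bt\Big\}\le\frac{2B}{t+1}.$$
Hence $\|\theta_t-\theta_t^\star\|\le2B/t$ for all $t$, and (3) completes the proof. ∎
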